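# Learning halfspaces over sparse vectors via sum-of-squares proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a model introduced by Daniely, Linial, and Shalev-Shwartz to ask how much extra data efficient learning requires. The examples are vectors in $\{-1,0,1\}^n$ with at most $k$ nonzero entries. Their distribution and labels are arbitrary, and the goal is to predict as well as the best halfspace. An inefficient learner needs $O(n)$ examples. Unfolding the problem into a matrix gives an efficient learner that uses about $n^{\lceil k/2\rceil}$ examples, while hardness of noisy $k$-XOR rules out only exponents below $k/2$.

We close this gap for every odd $k\ge 11$. We give a polynomial-time learner that uses $n^{k/2}(\log n/\varepsilon)^{O(1)}$ examples and competes with halfspaces of *arbitrary real weights*. For $k\ge 8q+2$, the same bound holds for every Boolean function of $q$ halfspaces. The cases $k\in\{3,5,7,9\}$ remain open, including the original conjecture for $k=3$.

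The proof is a dichotomy built on the squaring and re-flattening of odd-order tensors used for tensor PCA. If the squared sample has many collisions, the sum-of-squares method certifies an unusually strong bound on it. If it has few, every halfspace is close on the sample to a short combination of rank-one tensors, however large its weights are.

## 1 Introduction

Many linear classification tasks have a huge number of features, of which each example activates only a few. The statistical cost of such a task is well understood: halfspaces in $\mathbb R^n$ can be learned from $O(n/\varepsilon^2)$ examples even when no halfspace fits the labels. The computational cost is less clear. Minimizing the training error is NP-hard, but a learner may search a larger and more tractable class if it can pay for that class with more data.

Daniely, Linial, and Shalev-Shwartz [DLS13] proposed the following problem as a natural setting in which to measure this price.

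**Problem 1.1 (Agnostic Learning of Halfspaces over Sparse Vectors).** Let $C_{n,k}$ be the set of vectors in $\{-1,0,1\}^n$ with at most $k$ nonzero entries. Given iid examples from an arbitrary distribution on $C_{n,k}\times\{\pm1\}$, output an efficiently computable classifier. With probability $9/10$, its error should exceed that of the best halfspace $\operatorname{sign}(\langle w,x\rangle+b)$ by at most $\varepsilon$.

For $k=3$, they give an efficient learner with $\tilde O(n^2/\varepsilon^2)$ examples, and a conditional lower bound for every exponent below $3/2$. They ask to close the gap, and conjecture that $\tilde O(n^{3/2}/\varepsilon^2)$ examples suffice.

The same gap appears at every odd $k$. If we divide the active features into two groups, a halfspace becomes a greater-than matrix, and the matrix learner of Hazan, Kale, and Shalev-Shwartz [HKS12] uses $\tilde O(n^{\lceil k/2\rceil}/\varepsilon^2)$ examples. As in tensor PCA, this unfolding treats an odd order like the next even one and loses a factor $\sqrt n$.

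### 1.1 Results

**Halfspaces.** We remove the factor $\sqrt n$ for all but four values of $k$.

**Theorem 1.2.** For every fixed $k\ge10$, Problem 1.1 can be solved in time $\operatorname{poly}(n,1/\varepsilon)$ from $n^{k/2}(\log n/\varepsilon)^{O(1)}$ examples.

There is no assumption on the distribution, the margin, or the bit length of the weights. The new cases are the odd ones, for which we know of no published exponent below $(k+1)/2$.

**Functions of several halfspaces.** The theorem extends to intersections of halfspaces, and more generally to threshold networks with a fixed number of first-layer gates. Let $\mathcal H^q_{n,k}$ be the class of all Boolean functions of $q$ halfspaces on $C_{n,k}$.

**Theorem 1.3.** For fixed $q\ge1$ and $k\ge8q+2$, the class $\mathcal H^q_{n,k}$ is agnostically learnable in time $\operatorname{poly}(n,1/\varepsilon)$ from $n^{k/2}(\log n/\varepsilon)^{O(1)}$ examples.

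**Optimality and limits.** The exponent $k/2$ is optimal under the standard hardness hypothesis for noisy $k$-XOR (Section 6). We do not prove the conjecture of [DLS13] as stated. Our argument does not reach $k\in\{3,5,7,9\}$, and our dependence on $1/\varepsilon$ is polynomial rather than quadratic.

### 1.2 Techniques

We view a halfspace as the order-$k$ tensor $\operatorname{sign}(w_1(e_1)+\dots+w_k(e_k))$. We seek a tractable convex set that approximately contains all such tensors on the sample and correlates poorly with random signs.

For rank-one tensors, the idea of Hopkins, Shi, and Steurer [HSS15] provides such a set. One applies Cauchy–Schwarz along one mode and flattens the squared polynomial as $\sum_i A_i\otimes A_i$, so that each side of the matrix holds half of each of two entries. By Fourier inversion, a halfspace whose values have $L$ different orders of magnitude is a combination of rank-one tensors of total weight $O(L)$. The difficulty is that $L$ can be $\Omega(n)$.

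**Re-flattening as a structural tool.** Let $k=2r+1$. Take two examples $e,f$ that share a coordinate, where $f$ is closer to the decision boundary. The sign of $w(e)$ can be read from $w(e)-w(f)$. The shared weight cancels, so the flattening of [HSS15] turns this difference into a comparison of two sums of $2r$ weights each.

We add to both sums the same random *pad*, made of about $\ell$ further weights. This leaves the comparison unchanged. A padded sum has only $n^{O(\ell)}$ possible values, so it can be atypical at only $O(\ell\log n)$ scales. The pad also damps interactions among $s$ coordinates by a factor $\ell^{-s}$. If the coordinates are independent up to a factor $\ell$ each, only the effects of single coordinates survive. The halfspace then has a rank-one expansion of weight about $\ell$.

**Dependence helps the certificate.** Dependence within an example means that some tuples of coordinates take few values, which improves the squaring certificate. Dependence across $e$ and $f$ means that the sample has many $4$-cycles, which a second squaring exploits. A factor $\ell^8$ in the number of $4$-cycles pays for a weight of $\ell$. The padding argument tolerates a factor $\ell^{2r-1}$. The two ranges meet when $r\ge5$.

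### 1.3 Related Work

The squaring certificate of [HSS15] is closely related to spectral refutation of random constraints [FGK05, AOW15]. Barak and Moitra [BM16] used it to bound the Rademacher complexity of a sum-of-squares relaxation for tensor completion under uniform sampling, and Foster and Risteski [FR19] obtained fast rates. Kothari and Livni [KL18] relate agnostic learning to refutation in general.

Refutation on arbitrary hypergraphs with random signs is due to [AGK21, GKM22, HKM23]. We borrow from that work the removal of high-degree tuples and the degree normalization in Appendix A. Theorem 3.2 is a variant of its bounds. These results concern rank-one tensors and do not by themselves handle unbounded weights.

Regrouping a difference of two sums is Fredman's trick [Fre76], also used for 3SUM by Grønlund and Pettie [GP14]. Our pads are inspired by self-correction [BLR93], and by the tensor-power and Kikuchi arguments for locally decodable codes [KdW04, AGKM23]. Our main contributions are the approximation in Theorem 4.2 and the dichotomy that matches it to the certificates.

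## 2 Preliminaries

### 2.1 Notation

Constants may depend on $k$ and $q$, and $\tilde O$ hides powers of $\log n$. We assume that $n$ is large. We also assume $\varepsilon\ge1/n$, since otherwise a lookup table meets our bounds.

We encode a sparse vector by its list of signed indices, filled out with a null symbol. After renaming $2n+1$ as $n$, an example is a tuple $e\in[n]^k$ and a halfspace is
$$h(e)=\operatorname{sign} w(e),\qquad w(e)=\sum_{a\le k}w_a(e_a).$$
By perturbing the bias, we may assume that $w(e)$ is never $0$.

For a list $E$ of examples and $S\subseteq[k]$, let $N_S$ be the number of distinct values of $e_S$ in $E$.

For odd $k$ we write $k=2r+1$. A *tripartition* $(I,J,K)$ is a partition of $[k]$ into three sets of size at most $r$. A *split* $(i,J,K)$ is a tripartition with $I=\{i\}$, so that $|J|=|K|=r$. A list is *linear* if no two of its examples agree in $r+1$ positions. A linear list has at most $n^{r+1}$ examples, and any two parts of a tripartition identify an example.

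For linear $E$ and $x\in\mathbb R^E$, let $M_{i,J}(x)$ be the $n\times n^r$ matrix with entry $x_e$ at $(e_i,e_J)$ and zeros elsewhere. Put
$$Z_{i,J}(x)=\|M_{i,J}(x)^\top M_{i,J}(x)\|_F^2 .$$
Then $Z_{i,J}^{1/4}$ is a norm (the Schatten $4$-norm), and it is monotone on nonnegative vectors. For a sublist $E'$, we write $Z_{i,J}(E')$ for the value at its indicator. This number counts closed walks of length four.

### 2.2 Products

Let $\Pi$ be a partition of $[k]$ into *blocks*. A tripartition is *compatible* with $\Pi$ if its parts are unions of blocks. A *$\Pi$-product* is a function $e\mapsto\prod_{B\in\Pi}z_B(e_B)$ with each $z_B$ taking values $\pm1$. Let $\|g\|_\Pi$ be the least $L$ such that $g$ lies in $L$ times the convex hull of the $\Pi$-products. This norm is submultiplicative.

**Lemma 2.1.** Fix a continuous, piecewise linear, compactly supported $\psi:\mathbb R\to\mathbb R$. For all real functions $w_B$, the function $e\mapsto\psi(\sum_B w_B(e_B))$ has $\Pi$-norm $O(1)$.

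*Proof.* The Fourier transform of $\psi$ is integrable. Each $\exp(\sqrt{-1}\,\theta\sum_B w_B)$ expands into at most $2^k$ products of sines and cosines of single blocks. Each such product is a convex combination of $\Pi$-products. ∎

### 2.3 Relaxations and the Sum of Squares Algorithm

A *relaxation* for a list $E$ is a convex set $\mathcal C\subseteq[-1,1]^E$ described by a semidefinite program of polynomial size. With $\sigma$ uniform in $\{\pm1\}^E$, define
$$\operatorname{width}(\mathcal C)=\mathbb E_\sigma\max_{g\in\mathcal C}\langle\sigma,g\rangle,\qquad
\operatorname{cost}(\mathcal C)=\operatorname{width}(\mathcal C)+\max_{h\in\mathcal H^q_{n,k}}\min_{g\in\mathcal C}\|h-g\|_1 .$$
The trivial relaxation $\{0\}$ costs $|E|$. If $E$ is partitioned into sublists, the Cartesian product of their relaxations costs at most the sum of their costs. As usual, we ignore numerical precision in convex programs.

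A degree-$d$ *pseudo-expectation* over $\pm1$ variables is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $d$. It respects the identities $z^2=1$ and satisfies $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le d/2$. In particular, the monomials of degree at most $d/2$ can be represented by unit vectors whose inner products are the pseudo-expectations of their products.

Introduce a variable $z_{B,a}$ for each block $B$ and each value $a$ of that block. Let $z^e=\prod_Bz_{B,e_B}$, and set
$$\mathcal C(\Pi,L)=\big\{g\in[-1,1]^E:\ g_e=L\cdot\tilde{\mathbb E}z^e\text{ for all $e$, for some degree-$4k$ }\tilde{\mathbb E}\big\}.$$
This relaxation contains every $g\in[-1,1]^E$ with $\|g\|_\Pi\le L$.

## 3 Certifying Bounds on Randomly Signed Samples

We bound the width of $\mathcal C(\Pi,L)$ in two ways. Both use the following estimate, proved in Appendix A.

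**Lemma 3.1.** Let $d\in\{1,2,4\}$. Let $\mathcal T\subseteq E^d$ be a set of tuples of distinct members of $E$, and let $u,v:\mathcal T\to[N]$. Suppose that for every $S\subseteq[d]$ with $|S|\ge d/2$, both $t\mapsto(t_S,u(t))$ and $t\mapsto(t_S,v(t))$ are injective. Then, maximizing over vectors $X_u,Y_v$ of norm at most $1$,
$$\mathbb E_\sigma\max\Big|\sum_{t\in\mathcal T}\sigma_{t_1}\cdots\sigma_{t_d}\langle X_{u(t)},Y_{v(t)}\rangle\Big|\le O\Big(\sqrt{N|\mathcal T|}\,\log^{d/2}(2N|E|^{d-1})\Big).$$

The first certificate is that of [HSS15], applied to an arbitrary linear list.

**Theorem 3.2.** Let $E$ be linear, and let $(I,J,K)$ be a tripartition compatible with $\Pi$. Then
$$\operatorname{width}\mathcal C(\Pi,L)\le L\cdot\tilde O\big(|E|^{1/2}(N_IN_JN_K)^{1/4}\big).$$

*Proof.* We may assume that $N_I$ is the smallest of the three numbers. Write $z^e=x_{e_I}y_{e_J}y'_{e_K}$ as a product of three monomials. Divide $E$ into at most $2N_I$ groups, each of size at most $2|E|/N_I$ and with $e_I$ constant. Let $\mathcal T$ consist of the ordered pairs of distinct examples in a common group, so that $|\mathcal T|\le2|E|^2/N_I$. Cauchy–Schwarz gives
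$$\Big(\tilde{\mathbb E}\sum_e\sigma_ez^e\Big)^2\le2N_I\Big(|E|+\sum_{(e,f)\in\mathcal T}\sigma_e\sigma_f\,\tilde{\mathbb E}\big[(y_{e_J}y'_{f_K})(y_{f_J}y'_{e_K})\big]\Big).$$

Take $u=(e_J,f_K)$ and $v=(f_J,e_K)$. By linearity, either example together with either index determines the pair. Lemma 3.1 with $N=N_JN_K$ bounds the expected maximum of the right side by
$$2N_I|E|+\tilde O\big(|E|\sqrt{N_IN_JN_K}\big).$$
Since $N_I\le\sqrt{N_IN_JN_K}$, Jensen's inequality finishes the proof. ∎

The second certificate gains from $4$-cycles, provided that they are spread throughout the list. In the following definition, $m$ is the size of an ambient linear list, $1/m\le\eta\le1$, and $H=2/\eta$.

**Definition 3.3.** A sublist $E$ is *regular* if $|E|\ge\eta m$ and:

- **(R1)** For every $S\subseteq[k]$, each value of $e_S$ occurs at most $H|E|/N_S$ times in $E$.
- **(R2)** For every split $(i,J,K)$ and every $E'\subseteq E$ with $|E'|\ge\eta m$, we have $Z_{i,J}(E')\ge H^{-12}Z_{i,J}(E)$.

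**Theorem 3.4.** There is a constant $c_0$ with the following property. Let $E$ be regular, and let $(i,J,K)$ be a split compatible with $\Pi$. If
$$Z_{i,J}(E)\ge H^{20}L^8n^{2r}\log^{c_0}n,$$
then $\operatorname{width}\mathcal C(\Pi,L)\le2\eta m$.

*Proof.* For each $\sigma$, fix a maximizer $g(\sigma)$ and its pseudo-expectation. Write $\mathbf E=\mathbb E_\sigma\tilde{\mathbb E}$. The width is the sum over $e$ of the numbers $\mathbb E_\sigma\sigma_eg_e(\sigma)$, each of which is at most $1$. Let $E'$ contain the examples for which this number is at least $\eta$. The list $E'$ does not depend on $\sigma$. It suffices to show that $|E'|<\eta m$.

Let $Z=Z_{i,J}(E')$. Let $M$ be the matrix with entry $\sigma_ez^e$ at $(e_i,e_J)$ for each $e\in E'$. These entries have mean at least $\eta/L$ under $\mathbf E$. Positivity on squares gives $\mathbf E MM^\top\succeq(\mathbf EM)(\mathbf EM)^\top$. A second use of positivity then gives
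$$(\eta/L)^4Z\le\|\mathbf EMM^\top\|_F^2\le\mathbf E\|MM^\top\|_F^2 .$$

Expand the right side over closed walks $(e^1,e^2,e^3,e^4)$. The walks confined to one row or one column are counted by the squared row and column sums of $M_{i,J}(E')$. Their number is at most
$$(n^r+n)\|M_{i,J}(E')\|^2\le2n^r\sqrt Z,$$
and each contributes at most $1$.

Every other walk is a rectangle. Its row and column variables cancel, leaving the monomials of its four $K$-parts. Take $u=(e^1_K,e^3_K)$ and $v=(e^2_K,e^4_K)$. We check the hypothesis of Lemma 3.1. Two opposite corners determine the rectangle. Two adjacent corners determine three of its four lines. Each remaining corner lies on a known line; one has its $K$-part in $u$, and the other has it in $v$. By linearity, either index therefore reveals a third corner and hence the fourth line.

Lemma 3.1 with $N=n^{2r}$ now gives $(\eta/L)^4Z\le\tilde O(n^r\sqrt Z)$. Hence $Z\le\tilde O(H^8L^8n^{2r})$. If $|E'|\ge\eta m$, this contradicts (R2) and the hypothesis, for a large enough $c_0$. ∎

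## 4 Approximating Halfspaces by Products

We now treat the opposite situation, in which the sample has few collisions. For a union $A$ of blocks, let $s(A)$ be the number of blocks in it.

**Definition 4.1.** Let $\ell\ge1$ be an integer. A regular list $E$ is *$(\Pi,\ell)$-spread* if:

- **(S1)** Any two blocks together have at most $r$ positions.
- **(S2)** Every nonempty union $A$ of blocks with $|A|\le r$ satisfies $N_A\ge\ell^{1-s(A)}\prod_{B\subseteq A}N_B$.
- **(S3)** Some compatible split $(i,J,K)$ satisfies, for both $A=J$ and $A=K$,
$$Z_{i,A}(E)\cdot N_i^2\prod_{B\subseteq A}N_B^2\le\ell^{2s(A)-1}|E|^4 .$$

**Theorem 4.2.** Let $E$ be $(\Pi,\ell)$-spread. For every halfspace $h$, there is $g\in[-1,1]^E$ that equals $h$ on all but $3\eta|E|$ examples and satisfies
$$\|g\|_\Pi\le\ell\,(H\log n)^{O(1)}.$$

The proof has three ingredients. The first decides a comparison of two real numbers from one side only. The second shows that padding damps interactions. The third transfers estimates from a product distribution to pairs of examples.

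### 4.1 Comparisons at a Given Scale

Fix a finite set $\mathcal Z\subset\mathbb R$. For an integer interval $P=[a,b]$, put $\tau=2^{a-1}$ and $\tau'=2^{b+2}$. Call $z\in\mathcal Z$ *settled* for $P$ if more than half of the points of $\mathcal Z$ within distance $4\tau'$ of $z$ are within distance $\tau/4$ of it. Let $\beta_P(z)$ be $0$ if $z$ is settled, and $1$ otherwise.

**Lemma 4.3.**

1. For any family of disjoint intervals $P$ and any $z\in\mathcal Z$, we have $\sum_P\beta_P(z)\le7\log_2|\mathcal Z|$.
2. There is a function $\alpha_P:\mathcal Z\to\{0,\pm1\}$ with the following property. Suppose that $|z-z'|\le\tau'$ and that $z$ or $z'$ is settled. Then $\alpha_P(z)-\alpha_P(z')\in\{0,\operatorname{sign}(z-z')\}$. If also $|z-z'|\ge\tau$, this difference equals $\operatorname{sign}(z-z')$.

*Proof.* If $z$ is not settled, the number of points around it at least doubles as the radius grows from $2^{a-3}$ to $2^{b+4}$. Each range of radii $[2^j,2^{j+1}]$ is used by at most seven intervals. This proves the first claim.

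Next, two settled points within distance $2\tau'$ must be within distance $\tau/2$. Otherwise their small balls would be disjoint and would lie in both large balls. Each small ball would then contain more points than the other.

Set $\alpha_P(z)=\operatorname{sign}(z-z'')$ if some settled $z''$ has $\tau\le|z-z''|\le\tau'$, and set $\alpha_P(z)=0$ otherwise. By the previous paragraph, this is well defined and vanishes at settled points.

Suppose that $z'$ is settled and $|z-z'|\le\tau'$. Any witness $z''$ for $z$ is within $\tau/2$ of $z'$, so it lies on the same side of $z$ as $z'$ does. If $|z-z'|\ge\tau$, then $z'$ is itself a witness. The case of settled $z$ is symmetric. ∎

### 4.2 Padding

A function $F$ of independent variables has an orthogonal *Hoeffding decomposition* $F=\sum_SF_S$, where $F_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\mathbb E[F\mid x_{S'}]$ [Hoe48]. We use the following standard consequence of symmetry.

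**Lemma 4.4.** Let $x_{a,j}$, for $a\le s$ and $j\le p$, be independent, with a law that depends only on $a$. Let $\Phi$ be a vector-valued function of these variables and of further independent randomness. Suppose that for each $a$ it is symmetric in $x_{a,1},\dots,x_{a,p}$. Then $F=\mathbb E[\Phi\mid x_{1,1},\dots,x_{s,1}]$ satisfies
$$\mathbb E\|F_S\|^2\le p^{-|S|}\,\mathbb E\|\Phi\|^2\qquad\text{for all }S\subseteq[s].$$

*Proof.* The function $F_S$ is also a Hoeffding component of $\Phi$. Choosing one of the $p$ variables for each $a\in S$ gives $p^{|S|}$ orthogonal components of equal norm. ∎

### 4.3 Pairs of Examples

Fix the split from (S3). Let $\omega$ be the measure that gives mass $N_i/|E|^2$ to each ordered pair $(e,f)\in E^2$ with $e_i=f_i$, including the pairs with $e=f$. By (R1), each marginal of $\omega$ is at most $H$ times the uniform distribution on $E$.

The *left variables* of a pair are $e_B$ and $f_B$ for the blocks $B\subseteq J$. The *right variables* are $e_B$ and $f_B$ for the blocks $B\subseteq K$. Under the reference distribution $\pi$, all these variables are independent, and each is uniform on the $N_B$ values of its block.

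**Lemma 4.5.**

1. Let $S$ be a nonempty set of left variables, or of right variables. The marginal of $\omega$ on $S$ has a density with respect to $\pi$ whose squared $L_2(\pi)$-norm is at most $H^3\ell^{|S|-1}$.
2. The marginal of $\omega$ on one left variable and one right variable has density at most $H^2\ell$.

*Proof.* Let $A,A'\subseteq J\cup K$ be unions of blocks with $|A|\le r-1$ and $0<|A'|\le r$. By (R1) and (S2),
$$\omega(e_A=a,\ f_{A'}=a')\le N_i\cdot\frac H{N_{A\cup\{i\}}}\cdot\frac H{N_{A'}}\le H^2\ell^{s(A)+s(A')-1}\,\pi(a,a').$$
The same bound holds with $e$ and $f$ exchanged.

By (S1), this proves the second claim; take $A=\emptyset$ when both variables belong to the same example. Since $\omega$ has mass at most $H$, it also proves the first claim unless $S$ is an entire side. For the entire left side, the squared norm equals $N_i^2|E|^{-4}Z_{i,J}(E)\prod_{B\subseteq J}N_B^2$, which (S3) bounds. The right side is handled in the same way. ∎

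### 4.4 Putting the Ingredients Together

*Proof of Theorem 4.2.* Let $\Theta=\lceil(H\log n)^{c}\rceil$ for a large constant $c$, and let $p=\ell\Theta$.

**Dividing the scales.** Let $\mu_j$ be the fraction of examples with $2^{j-1}<|w(e)|<2^{j+1}$. Then $\sum_j\mu_j\le2$. Take a finite range of integers that contains every $j$ with $\mu_j>0$. Greedily divide it into $O(p\Theta)$ intervals, each of which is a singleton or has $\sum_{j\in P}\mu_j\le1/(p\Theta)$. We call the intervals that are not singletons *bands*.

Let $\phi(y)$ equal $1$ for $|y|\le1$, equal $0$ for $|y|\ge2$, and be linear in between. For $P=[a,b]$, put
$$\Psi_P(y)=\phi(y/2^b)-\phi(y/2^{a-1}).$$
The numbers $\Psi_P(w(e))$ are nonnegative and sum to $1$ over all intervals $P$. Also $\Psi_P(w(e))$ vanishes outside
$$E_P=\{e:2^{a-1}<|w(e)|<2^{b+1}\}.$$

Our approximation will be
$$g(e)=\sum_P\Psi_P(w(e))\,g_P(e),\qquad g_P(e)\in[-1,1].\tag{4.1}$$
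For a singleton $P=\{a\}$, take $g_P=h$. The summand is then a fixed continuous, piecewise linear, compactly supported function of $w(e)/2^a$. It has norm $O(1)$ by Lemma 2.1. It remains to construct $g_P$ for the bands. From here on, sums over $P$ range over bands.

**Padding the comparison.** Write $w_A(e_A)=\sum_{a\in A}w_a(e_a)$. For a pair with $e_i=f_i$,
$$w(e)-w(f)=U-V,\qquad U=w_J(e_J)-w_J(f_J),\qquad V=w_K(f_K)-w_K(e_K).$$
Each left variable contributes one term to $U$, and each right variable contributes one term to $V$. For every variable on either side, draw $p-1$ independent copies from $\pi$. Let $R$ be the sum of the terms contributed by all these copies.

Let $\mathcal Z$ be the set of all values of $U+R$ and $V+R$, as the variables and their copies range over the support of $\pi$. Then $\log|\mathcal Z|=O(p\log n)$. Define the vector $\Phi(z)=(\alpha_P(z),\beta_P(z))_P$. Since $|\alpha_P|\le\beta_P$, Lemma 4.3 gives $\|\Phi(z)\|^2=O(p\log n)$.

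Set
$$F=\mathbb E_R\Phi(U+R),\qquad G=\mathbb E_R\Phi(V+R).$$
These are functions of the left and right variables, respectively. We denote their coordinates by $F^\alpha_P,F^\beta_P,G^\alpha_P,G^\beta_P$. Let $\bar F=F_\emptyset+\sum_aF_a$ be the part of the Hoeffding decomposition under $\pi$ of order at most one, and define $\bar G$ likewise.

**Three error terms.** First, let $\rho=\|F-\bar F\|+\|G-\bar G\|$. Apply Cauchy–Schwarz, Lemma 4.4, and Lemma 4.5 to each component of order $s\ge2$. This gives
$$\int\rho\,d\omega\le O\Big(\max_{s\ge2}\sqrt{H^3\ell^{s-1}\cdot p^{1-s}\log n}\Big)=O\Big(\sqrt{H^3\log n/\Theta}\Big).$$

Second, let $\kappa=\sum_{P:\,e\in E_P}(F^\beta_{\emptyset,P}+G^\beta_{\emptyset,P})$. Every band has $\omega(e\in E_P)\le H/(p\Theta)$. The constants $F^\beta_{\emptyset,P}$ and $G^\beta_{\emptyset,P}$ are nonnegative and sum to $O(p\log n)$. Hence
$$\int\kappa\,d\omega=O(H\log n/\Theta).$$

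Third, let $\xi=\sum_{a,b}\sum_P(F^\beta_{a,P}G^\beta_{b,P})^2$, where $a$ ranges over left variables and $b$ over right variables. Lemma 4.4 applied to the single coordinate $\beta_P$ gives $\mathbb E_\pi(F^\beta_{a,P})^2\le1/p$. Applied to all of $\Phi$, it gives $\sum_P\mathbb E_\pi(G^\beta_{b,P})^2=O(\log n)$. By the second part of Lemma 4.5,
$$\int\xi\,d\omega=O(H^2\log n/\Theta).$$

Call a pair *bad* if $\rho+\kappa+k^2\xi^{1/4}>1/16$, and *good* otherwise. For a large enough $c$, Markov's inequality shows that the bad pairs have $\omega$-measure at most $\eta^3$.

The minimum of two nonnegative numbers is subadditive in each argument, and $\min(|x|,|y|)\le|xy|^{1/2}$. So for a good pair and a band with $e\in E_P$,
$$\min(F^\beta_P,G^\beta_P)\le\rho+\kappa+k^2\xi^{1/4}\le1/16.\tag{4.2}$$

**Reading off the sign.** Suppose that $e\in E_P$ and $|w(f)|\le|w(e)|$. Put $z=U+R$ and $z'=V+R$. Then $|z-z'|\le\tau'$, and $z-z'$ is zero or has sign $h(e)$. If $h(f)\ne h(e)$, then also $|z-z'|\ge\tau$. For every pad we therefore have
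$$h(e)\Big(\alpha_P(z)-\alpha_P(z')+\tfrac12h(f)\Big)\ge\tfrac12-3\min\big(\beta_P(z),\beta_P(z')\big).$$
This follows from Lemma 4.3 when one of the two points is settled, and it is trivial otherwise.

Now average over $R$, and replace $F,G$ by $\bar F,\bar G$ at a loss of at most $\rho$. If the pair is good, (4.2) yields
$$h(e)\Big(\bar F^\alpha_P-\bar G^\alpha_P+\tfrac12h(f)\Big)\ge\tfrac12-\tfrac3{16}-\tfrac1{16}=\tfrac14.\tag{4.3}$$

**Fixing the second example.** A *slice* is the set of examples with a given value of $e_i$. In a slice of size $d$, consider the $\lceil\eta d\rceil$ examples with smallest $|w|$. Among them, choose an $f=f(e_i)$ that is the second member of the fewest bad pairs. We discard three kinds of examples.

- Those in slices of size less than $\eta|E|/N_i$. There are at most $\eta|E|$ of them.
- Those with $|w(e)|<|w(f(e_i))|$. There are at most $\eta|E|$ of them.
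- Those in the remaining slices for which $(e,f(e_i))$ is bad. There are at most $\eta^3|E|^2/N_i$ bad pairs, and each such slice offered at least $\eta^2|E|/N_i$ choices of $f$. So there are at most $\eta|E|$ of these examples.

Let $g_P(e)$ be $4(\bar F^\alpha_P-\bar G^\alpha_P+\frac12h(f))$, evaluated at $f=f(e_i)$ and clipped to $[-1,1]$. Before clipping, this is a sum of $O(1)$ bounded functions of single blocks of $e$, because every term that involves $f$ depends only on $e_i$. On a bounded range, clipping agrees with a compactly supported piecewise linear function. Thus $\|g_P\|_\Pi=O(1)$ by Lemma 2.1. The same lemma gives $\|\Psi_P\circ w\|_\Pi=O(1)$.

By (4.3), the function (4.1) equals $h$ on every example that was not discarded. It has $O(p\Theta)=O(\ell\Theta^2)$ summands, each of norm $O(1)$. ∎

## 5 Polynomial-Time Learning via Sum of Squares

The learner builds a relaxation from the unlabeled examples and optimizes over it. The pads appear only in the analysis.

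> **Learning over Sparse Vectors with Semidefinite Programming**
>
> **Input:** $m'$ labeled examples, $m'-1$ unlabeled examples, and a query point.
>
> **Algorithm 5.1 (Relaxation, for odd $k$).** Handle by unfolding the examples that share $r+1$ coordinates with many others (Lemma 5.4). Divide the rest into linear lists, and divide those into classes (Lemma 5.5). For each regular class, find $\Pi$ and $\ell$ (Lemma 5.6), and use $\mathcal C(\Pi,L)$ with $L=\ell^q(H\log n)^{O(1)}$. Use $\{0\}$ for small lists and classes. Output the Cartesian product $\mathcal C$.
>
> **Algorithm 5.2 (Prediction).** Insert the query at a random position among the unlabeled examples. Pair the $j$th labeled example with the $j$th unlabeled one, and order each pair at random. Build $\mathcal C$ for the resulting list. Find $g\in\mathcal C$ with the largest correlation with the known labels. Output a random sign whose mean is the value of $g$ at the query.

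**Theorem 5.3.** Let $k\ge8q+2$. There is a constant $c$ such that, for every list of $m_0\ge n^{k/2}(\log n/\varepsilon)^c$ examples, a relaxation of cost at most $3\varepsilon m_0$ can be constructed in polynomial time.

We need three lemmas. The first is the unfolding bound, essentially that of [HKS12, DLS13].

**Lemma 5.4.** If $N_S,N_{[k]\setminus S}\le N\le n^k$, then a relaxation for $E$ of cost $\tilde O(\sqrt{N|E|})$ can be constructed in polynomial time.

*Proof.* A halfspace has the form $\operatorname{sign}(a_u-b_v)$ with $u=e_S$ and $v=e_{[k]\setminus S}$. Place the distinct values of $a$ and $b$, in order, at the leaves of a balanced binary tree. Let $X_u$ have entry $+1$ at each right child on the path to $a_u$, and $-1$ at each left child on that path. Let $Y_v$ be the indicator of the siblings of the nodes on the path to $b_v$. Then $\langle X_u,Y_v\rangle=\operatorname{sign}(a_u-b_v)$, and both squared norms are $O(\log n)$.

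Tensor products and direct sums give such a representation for any function of $q$ halfspaces, with squared norms $O(\log^qn)$. Take as the relaxation all vectors in $[-1,1]^E$ that have such a representation. Lemma 3.1 with $d=1$ bounds its width. ∎

**Lemma 5.5.** A linear list of size $m$ can be divided in polynomial time into $\tilde O(1)$ classes, each of which is regular or has fewer than $\eta m$ examples. The bound on the number of classes does not depend on $\eta\in[1/m,1]$.

*Proof.* We construct $O(1)$ partitions, each with $O(\log n)$ parts, and take their common refinement.

For each $S$, group the examples by the number of times that their value $e_S$ occurs in the list, rounded down to a power of two $\Delta$. A class $E$ inside such a part has $N_S\le m/\Delta$. Each value therefore occurs fewer than $2\Delta\le2m/N_S$ times. This gives (R1) when $|E|\ge\eta m$.

For each split $(i,J,K)$, write $\nu=Z_{i,J}^{1/4}$ and repeat the following step while at least $\eta m$ examples remain. Minimize $\nu(x)$ over vectors $x$ that have entries in $[0,1]$, are supported on the remaining examples, and satisfy $\sum_ex_e\ge\eta m$. This is a convex program. Let $\nu_j$ be its value at step $j$, and remove the piece $E_j=\{e:x_e\ge\eta/2\}$.

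We have $|E_j|\ge\eta m/2$, so there are at most $2/\eta$ steps. We also have $\nu(E_j)\le2\nu_j/\eta$. The numbers $\nu_j$ are nondecreasing and lie in $[\eta/2,\sqrt m]$. Merge the pieces whose $\nu_j$ lie in the same dyadic interval. The leftover examples, fewer than $\eta m$, form one more part.

Consider a merged part whose first piece is $E_j$. By the triangle inequality, the part has $\nu\le8\nu_j/\eta^2\le H^3\nu_j$. Each of its sublists of size at least $\eta m$ was feasible at step $j$, and so has $\nu\ge\nu_j$. By monotonicity, (R2) holds for every class inside the part. ∎

The third lemma is the dichotomy. It finds a level at which the approximation theorem applies and one of the certificates pays for it.

**Lemma 5.6.** Let $r\ge4q+1$ and let $E$ be regular. In polynomial time one can find $\Pi$ and $\ell$ such that $E$ is $(\Pi,\ell)$-spread and one of the following holds.

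1. Some compatible tripartition has $N_IN_JN_K\le n^k(\ell/2)^{-4q}$.
2. Some compatible split has $Z_{i,J}(E)>(\ell/2)^{8q}|E|^4/n^{2r+2}$.

*Proof.* The *excess* of a partition is $\sum_B(|B|-1)$. We first show that any partition of excess at most $4q-1\le r-2$ has a compatible split. Put the blocks that are not singletons into $J$ until one of them, of size $b$, would make $|J|$ exceed $r$. At that point $|J|\ge r-b+1$. The blocks that are not singletons have total size at most $2(r-2)-(b-2)$, so the remaining ones fit into $K$. Fill $J$ and $K$ up to size $r$ with singletons, and let $i$ be the last singleton.

Call $(\Pi,\ell)$ *admissible* if:

- the excess is at most $4q-1$;
- (S2) holds;
- $N_B\le n^{|B|}\ell^{1-|B|}$ for every block $B$;
- some compatible split has $Z_{i,J}(E),Z_{i,K}(E)\le\ell^{8q}|E|^4/n^{2r+2}$.

Admissibility implies that $E$ is spread. Two blocks have at most $4q+1\le r$ positions, which is (S1). The left side of (S3) is at most $\ell^{8q-2(r-s(A))}|E|^4$, which suffices because $8q\le2r-1$.

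The partition into singletons is admissible when $\ell$ is the least power of two above $n^k$, since $Z_{i,J}(E)\le|E|^2$. Start there. If we reach an admissible pair with $\ell=1$, outcome 1 holds for its split.

Given an admissible $(\Pi,\ell)$ with $\ell\ge2$, put $\ell'=\ell/2$. While some union $A$ violates (S2) at level $\ell'$, merge it into a single block. This preserves the bound $N_B\le n^{|B|}\ell'^{\,1-|B|}$ for all blocks. Every partition produced is a coarsening of $\Pi$.

Suppose that merging some $A$ raises the excess to at least $4q$. Take a split compatible with the partition just before this merge, and form the parts $A$, $J\setminus A$, $K\setminus A$. If $i\notin A$, then one of the last two parts has fewer than $r$ positions, and we add $i$ to it. The resulting tripartition is compatible with the new partition. The product of its three counts is at most $\prod_BN_B\le n^k\ell'^{-4q}$. This is outcome 1 for $(\Pi,\ell)$.

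Otherwise, the merging stops at a partition $\Pi'$ of excess at most $4q-1$. If $(\Pi',\ell')$ is admissible, we continue from it. If not, it can fail only the last condition. Any split compatible with $\Pi'$ then gives outcome 2 for $(\Pi,\ell)$, after exchanging $J$ and $K$ if necessary. ∎

*Proof of Theorem 5.3.* For even $k$, apply Lemma 5.4 with $|S|=k/2$. Now let $k$ be odd, so that $r\ge4q+1$.

Let $D=\lceil(\log n)^{c_1}/\varepsilon^2\rceil$. Call an example *crowded* if, for some $S$ of size $r+1$, its value $e_S$ occurs more than $D$ times. Assign it to one such $S$. The examples assigned to $S$ have at most $m_0/D$ values on $S$, and at most $n^r$ values on its complement. By Lemma 5.4, the crowded examples cost at most $\varepsilon m_0$ in total, for suitable $c_1$ and $c$.

Each remaining example agrees in $r+1$ positions with fewer than $2^kD$ others. Greedy coloring divides these examples into at most $2^kD$ linear lists. The lists with fewer than $\varepsilon m_0/(2^kD)$ examples cost at most $\varepsilon m_0$ in total.

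Take any other list, and let $m$ be its size. Apply Lemma 5.5 with $\eta=\varepsilon/(\log n)^{c_2}$. We show that each class costs $O(\eta m)$. For a large enough $c_2$, the list then costs at most $\varepsilon m$, which proves the theorem.

A small class costs less than $\eta m$. For a regular class $E$, take $\Pi$ and $\ell$ from Lemma 5.6. Given a Boolean function of $q$ halfspaces, apply its multilinear extension to the $q$ approximations from Theorem 4.2. The result lies in $[-1,1]^E$ and is correct on all but $3q\eta m$ examples. Its $\Pi$-norm is at most $L=\ell^q(H\log n)^{O(1)}$, so it belongs to $\mathcal C(\Pi,L)$.

It remains to bound the width. In outcome 1, the powers of $\ell$ cancel in Theorem 3.2, and the width is at most $(H\log n)^{O(1)}\sqrt{mn^{k/2}}$. In outcome 2, they cancel in the hypothesis of Theorem 3.4, which then holds as soon as
$$(\eta m)^4\ge(H\log n)^{O(1)}n^{4r+2}=(H\log n)^{O(1)}n^{2k}.$$
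For a large enough $c$, the width is at most $2\eta m$ in both cases. ∎

*Proof of Theorems 1.2 and 1.3.* Run Algorithm 5.2 with $2m'=m_0$. In the analysis, every example carries its label $y_e$. Put $\sigma_e=1$ on the labeled half and $\sigma_e=-1$ on the other half. These signs are independent of the list and of its labels.

The signs of the first members of the pairs are iid, and so are those of the second members. By Jensen's inequality, restricting to a subset of the coordinates does not increase the width. Hence
$$\mathbb E\max_{g\in\mathcal C}\sum_e\sigma_ey_eg_e\le2\,\mathbb E\operatorname{width}(\mathcal C).$$

Let $h$ be the best function in the class. On the labeled half, the correlation of the chosen $g$ is at least that of $h$ minus the $\ell_1$-distance from $h$ to $\mathcal C$. Therefore
$$\mathbb E\sum_{e\text{ unlabeled}}y_eg_e\ge m'\,\mathbb E[y\,h(x)]-2\,\mathbb E\operatorname{cost}(\mathcal C).$$
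The query occupies a uniformly random unlabeled position. So the expected error is at most $\operatorname{err}(h)+6\varepsilon$.

Fixing the sample and the random choices defines a classifier that can be evaluated in polynomial time. By Markov's inequality, its error is at most $\operatorname{err}(h)+7\varepsilon$ with probability at least $\varepsilon/2$. Repeat $O(1/\varepsilon)$ times, select a classifier by validation, and rescale $\varepsilon$. This proves Theorem 1.3. Theorem 1.2 is the case $q=1$. ∎

## 6 Lower Bounds

For completeness, we record the matching lower bound. The argument is that of [DLS13], with XOR in place of majority.

The *noisy $k$-XOR hypothesis* concerns samples $(e,b)$ with $e$ uniform in $[n]^k$. In the planted case, $b=\prod_az_{a,e_a}$ for hidden uniform signs $z$, and $b$ is flipped with probability $1/4$. In the null case, $b$ is uniform. The hypothesis says that for every $\gamma>0$, no polynomial-time algorithm distinguishes the two cases with constant advantage from $O(n^{k/2-\gamma})$ samples. See [Sch08, FPV15] for evidence.

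**Proposition 6.1.** Under this hypothesis, no polynomial-time algorithm solves Problem 1.1 with $\varepsilon=2^{-k-2}$ from $O(n^{k/2-\gamma})$ examples.

*Proof.* Given $(e,b)$, draw uniform signs $s_1,\dots,s_k$. Let $x\in C_{kn,k}$ have entry $s_a$ at position $(a,e_a)$, and let $y=b\prod_as_a$.

In the planted case, the halfspace $\operatorname{sign}(\langle z,x\rangle-k+1)$ has correlation $2^{-k}$ with $y$. A learner therefore finds a classifier of error at most $\frac12-2^{-k-2}$. In the null case, every classifier has error $\frac12$. A constant number of fresh samples separates the two cases. ∎

## 7 Conclusion

### Open Problems

The main remaining question is whether the exponent is $k/2$ for $k\in\{3,5,7,9\}$. One obstacle is the eighth power in Theorem 3.4. At $k=3$, padding tolerates only a factor $\ell$ in the number of $4$-cycles, so we expect that case to need a further idea.

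A second question is whether the dependence on the accuracy can be reduced to $1/\varepsilon^2$. Our approximation discards a small fraction of the sample, and its norm grows polynomially as that fraction shrinks.

A third is whether the semidefinite programs can be replaced by fast spectral computations, as [HSS15] do for tensor PCA.

## Appendix A. Concentration Bounds

We use the matrix Khintchine inequality [Tro15, Theorem 4.1.1]. For fixed $d_1\times d_2$ matrices $A_e$ and independent uniform signs $\sigma_e$,
$$\mathbb E\Big\|\sum_e\sigma_eA_e\Big\|\le\sqrt{2\log(d_1+d_2)}\;\max\Big\{\Big\|\sum_eA_eA_e^\top\Big\|,\Big\|\sum_eA_e^\top A_e\Big\|\Big\}^{1/2}.$$
The square roots of the two terms in the maximum are the norms of the horizontal and vertical concatenations of the $A_e$.

*Proof of Lemma 3.1.* We may assume that $\mathcal T$ is nonempty. Let $a_x=|u^{-1}(x)|+|\mathcal T|/N$ and $b_x=|v^{-1}(x)|+|\mathcal T|/N$. Each family sums to $2|\mathcal T|$. Let $M$ be the $N\times N$ matrix to which each $t\in\mathcal T$ adds
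$$\sigma_{t_1}\cdots\sigma_{t_d}\big/\sqrt{a_{u(t)}b_{v(t)}}$$
at position $(u(t),v(t))$. The maximum in the lemma is at most $2|\mathcal T|\,\|M\|$.

Color the members of $E$ uniformly and independently with $d$ colors. Let $M'$ keep only the tuples in which $t_j$ has color $j$ for every $j$. The members of a tuple are distinct, so $M$ is $d^d$ times the average of $M'$ over colorings. It suffices to bound $\mathbb E_\sigma\|M'\|$ for a fixed coloring.

Apply the Khintchine inequality to the signs of each color in turn. Each application appends one position of the tuple to the row index or to the column index. Thus $\mathbb E\|M'\|$ is at most $O(\log^{d/2}(2N|E|^{d-1}))$ times the largest norm of $2^d$ deterministic matrices $M_S$, one for each $S\subseteq[d]$. In $M_S$, a kept tuple $t$ contributes $(a_{u(t)}b_{v(t)})^{-1/2}$ at row $(u(t),t_S)$ and column $(v(t),t_{[d]\setminus S})$.

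If $|S|\ge d/2$, injectivity shows that each row has at most one nonzero entry. The columns are then orthogonal. A column whose first index is $x$ has squared norm at most
$$\frac{|v^{-1}(x)|}{b_x}\cdot\frac N{|\mathcal T|}\le\frac N{|\mathcal T|}.$$
If $|S|<d/2$, the same argument applies to the transpose. Hence $\|M_S\|\le\sqrt{N/|\mathcal T|}$ for all $S$, and the lemma follows. ∎
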